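# Convergence and Likelihood Bias of Data-Initialized TAP Machines with Nearly Gaussian Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A TAP machine evaluates a Boltzmann machine by starting the Thouless–Anderson–Palmer (TAP) iteration at each data point and averaging the free energies of the solutions it reaches. We analyze this procedure at every temperature, for layered machines with arbitrary priors of bounded support. We assume that the couplings are Gaussian up to an arbitrary, possibly learned, perturbation with bounded operator norm and squared Frobenius norm $o(N)$, and that the machine fits the one-site conditional laws of the data. The number $N$ of units tends to infinity first, along subsequences where necessary, and the number of iterations second. We prove that the iteration converges, because it is asymptotically a reverse martingale. For data drawn from the machine, its estimate of the log-partition function falls short, to leading order, by exactly the entropy of the solutions reached. With purely Gaussian couplings and zero-field $\pm1$ units this bias vanishes, and one sample yields both its pure state and the free energy. For an explicit restricted Boltzmann machine with sparse binary units, the bias is extensive.

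## 1. Introduction

Learning with Boltzmann machines is obstructed by the partition function. It is needed to score a model, its gradient is needed to train one, and Monte Carlo estimates of either degrade as the model becomes multimodal.

Mean-field theory offers a deterministic substitute. Building on [2], Tramel, Gabrié, Manoel, Caltagirone and Krzakala [1] turned the TAP approximation [3] into a framework for restricted and deep Boltzmann machines (RBMs and DBMs). Their *TAP machine* runs the TAP iteration from every data point. It reads the resulting solution as the representation of that point, and it replaces the true free energy by a plain average over the solutions.

These choices were supported by experiments, and they leave three questions open.

- **Why should the iteration converge?** From its usual initialization, it fails to do so beyond the de Almeida–Thouless line [5].
- **What does the average estimate?** It omits the weights of De Dominicis and Young [4], and [1] offers no guarantee on the size or the sign of its error.
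- **What survives training?** The TAP correction is derived for independent couplings, and learned couplings are not independent.

In the present work we answer these questions in the large-$N$ limit, under two assumptions. Training may perturb the Gaussian couplings arbitrarily within bounded operator norm and squared Frobenius norm $o(N)$, and the machine must fit the one-site conditionals of the data. There is no condition on the temperature.

The initialization turns out to be decisive. Each step discards some information about the data point and returns the conditional law of every unit given what remains. The iteration is therefore a reverse martingale, and it converges. Its limit accounts for the weight of one state. What the average misses, for equilibrium data, is the entropy of the choice of state.

The paper is organized as follows. Sec. 2 describes the model and reviews earlier work, and Sec. 3 states the results. Sec. 4 proves convergence, Sec. 5 computes the bias, and Sec. 6 treats binary units. The technical estimates are proved in Appendices A–E.

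## 2. Boltzmann Machines and the TAP Iteration

We write $\langle u,v\rangle=N^{-1}\sum_iu_iv_i$ and $|u|^2=\langle u,u\rangle$, also for vectors with $2N$ coordinates. The Euclidean and operator norms are $\|\cdot\|$. Vectors multiply coordinatewise, and a vector in a matrix product stands for a diagonal matrix. The integral of $g$ against $\rho$ is $\rho(g)$, and $C$ denotes constants independent of $N$.

### 2.1 Machines and Data

The $N$ units form $L$ layers, with limiting proportions $\alpha_\ell>0$. Fix a symmetric array $\sigma_{k\ell}\ge0$, and put $S_{ij}=\sigma_{k\ell}/N$ for $i$ in layer $k$ and $j$ in layer $\ell$. On layer averages, $S$ acts in the limit as
$$(\mathsf Sw)_k=\sum_\ell\sigma_{k\ell}\alpha_\ell w_\ell .$$
Let $G$ be symmetric with zero diagonal and independent entries $G_{ij}\sim\mathcal N(0,S_{ij})$ for $i<j$. This covers the Sherrington–Kirkpatrick (SK) model, RBMs and DBMs. The temperature is absorbed in $\sigma$.

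For a product $P$ of arbitrary probability measures $P_i$ on $[-1,1]$, the machine is
$$\mu(dx)=Z^{-1}e^{x^TJx/2}P(dx).$$
The data have law $\nu$ on $[-1,1]^N$, and $\mathbb E$ averages over $x\sim\nu$. Our assumptions are the following.

**(H1)** $J=G+\Delta$, where $\Delta$ is symmetric with zero diagonal, $\|\Delta\|=O(1)$ and $\|\Delta\|_F^2=o(N)$.

**(H2)** $N^{-1}\sum_i\mathbb E\,\mathrm{TV}\big(\nu(\cdot\,|\,x_{-i}),\,\mu(\cdot\,|\,x_{-i})\big)\to0$.

Unless stated otherwise, results hold for almost every sequence $G$, *simultaneously* for all sequences $(\Delta,P,\nu)$ that satisfy these assumptions. All three may therefore depend on $G$ in any way.

Assumption (H1) allows $o(N)$ learned modes of any bounded strength, as in the picture of trained RBMs in [6]. Assumption (H2) holds for $\nu=\mu$, and it is a form of local stationarity [7].

For an RBM, we complete a visible data point by drawing the hidden units from the machine. By the chain rule for relative entropy and Pinsker's inequality, (H2) then holds if the visible marginals satisfy
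$$\sum_i\mathbb E\,\mathrm{KL}\big(\nu(v_i|v_{-i})\,\|\,\mu(v_i|v_{-i})\big)=o(N).$$
This says that the pseudo-likelihood is optimal up to $o(N)$.

### 2.2 The Iteration

Let $P_i^{B,V}(dy)\propto e^{By+Vy^2/2}P_i(dy)$. Start from $\pi_i^0=\delta_{x_i}$, write $a^t,c^t$ for the means and variances of $\pi^t$, and set
$$V^t=Sc^{t-1},\qquad B^t=Ja^{t-1}-V^ta^{t-2},\qquad \pi_i^t=P_i^{B_i^t,V_i^t}.\tag{1}$$
In particular, $V^1=0$ and $B^1=Jx$. We collect the first two moments in $\theta^t=(\pi^t(y),\pi^t(y^2))\in\mathbb R^{2N}$.

The TAP estimate of $\ln Z$ at a product measure $\pi$ is
$$\Phi(\pi)=\tfrac12a^TJa+\tfrac14c^TSc-\sum_i\mathrm{KL}(\pi_i\|P_i).\tag{2}$$
For $\pi_i=P_i^{B_i,V_i}$, the error in the TAP equations is
$$\mathrm{res}(\pi)=|B-Ja+Va|+|V-Sc|.$$

Ref. [1] uses $J_{ij}^2$ in place of $S_{ij}$, which changes none of our limits (Appendix A). For an RBM, its Algorithm 1 is (1) read on the visible units at even times and on the hidden units at odd times. These coordinates depend only on the visible data.

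The TAP log-likelihood of an RBM is the true one with $\ln Z$ replaced by the average of $\Phi$. We count each solution as often as the data reach it. The TAP log-likelihood thus exceeds the true one by $\ln Z-\mathbb E\Phi(\pi^t)$.

### 2.3 Earlier Work

Bolthausen [5] proved convergence of the TAP iteration for the SK model up to the de Almeida–Thouless line. Chen and Tang [8] identified its limit with the magnetization when the overlap concentrates. At low temperature, Montanari [9] constructed approximate solutions with a different, incremental algorithm, under a no-overlap-gap assumption.

The static theory is more developed. The TAP equations hold in the pure states of generic mixed $p$-spin models [10]. The free energy is the maximum of a generalized TAP functional [11, 12], whose critical points at upper deviations are studied in [13, 14]. For pure spherical models, the TAP free energy plus a complexity term is a lower bound on the free energy [15]. These works do not address the iteration started from data.

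Our guiding idea comes from trees. There, belief propagation started from a sample computes the law of a spin given distant spins, as in the reconstruction problem of Mézard and Montanari [16]. A dense graph has no distant spins, so we replace distance by an algebraic notion of depth.

We also borrow Stein's method for local fields [17], the use of many replicas [11, 12], planting [18], and decorrelation by conditioning [19, 20].

## 3. Main Results

**Theorem 1 (convergence).** *Assume (H1) and (H2). For fixed $0\le t\le s$,*
$$|\theta^t-\theta^s|^2=|\theta^t|^2-|\theta^s|^2+o(1)\quad\text{in probability.}\tag{3}$$
*For fixed $T\ge2$, with probability tending to one, some $t\le T$ has $\mathrm{res}(\pi^t)^2\le C/T$, where $C$ does not depend on $T$. Along any subsequence on which every $\mathbb E|\theta^t|^2$ converges,*
$$\lim_{t,s\to\infty}\lim_N\mathbb E|\theta^t-\theta^s|^2=0 .$$

To count solutions at a given resolution, we use the rate–distortion function
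$$R_t^N(\epsilon)=N^{-1}\inf\big\{I(x;\hat\theta):\ \mathbb E|\theta^t(x)-\hat\theta|^2\le\epsilon^2\big\}.$$
Here $I$ is mutual information, and $\hat\theta$ is any random vector coupled with $x$. The *complexity* of the data is
$$\Sigma=\lim_{\epsilon\downarrow0}\limsup_{t\to\infty}\lim_NR_t^N(\epsilon),$$
with $\epsilon$ rational. It vanishes if, at each resolution, the data reach $e^{o(N)}$ solutions. We also set
$$F=\lim_N\frac{\ln Z}N,\qquad \phi=\lim_{t\to\infty}\lim_N\frac{\mathbb E\Phi(\pi^t)}N,\qquad D=\lim_N\frac{\mathrm{KL}(\nu\|\mu)}N .$$

**Theorem 2 (bias).** *Assume (H1) and (H2). Every subsequence has a further subsequence along which these limits exist, with $D\in[0,\infty]$, and*
$$\Sigma\ \le\ F-\phi\ \le\ \Sigma+D.\tag{4}$$
*In particular, $F=\phi+\Sigma$ when $\nu=\mu$. Moreover,*
$$\lim_{t\to\infty}\limsup_NN^{-1}\,\mathbb E\big(\Phi(\pi^t)-\ln Z\big)_+=0.\tag{5}$$

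Under (H1) and (H2), the TAP log-likelihood is therefore never pessimistic at leading order. For equilibrium data, it is correct at that order if and only if $\Sigma=0$. The last two theorems show that both cases occur.

We select a pure state by pinning spins. Draw $k'$ uniformly from $\{0,\dots,k-1\}$, let $\Omega$ consist of $k'$ independent uniform sites, and put $m^{(k)}=\mu(x\,|\,x_\Omega)$. For any law on $\{\pm1\}^N$, the pinning lemma [19] gives
$$\mathbb E\|\mathrm{Cov}(x\,|\,x_\Omega)\|_F^2\le2N^2/k.\tag{6}$$
For large $k$, the vector $m^{(k)}$ is thus the magnetization of a pure state containing $x$.

**Theorem 3 (one sample suffices).** *Let $\Delta=0$, let every $P_i$ be uniform on $\{\pm1\}$, and let $\nu=\mu$. For every layer structure and every $\sigma$, with $\mathbb E$ also averaging over $G$ and $\Omega$,*
$$\lim_{t,k\to\infty}\limsup_N\mathbb E|a^t-m^{(k)}|^2=0,\qquad \lim_{t\to\infty}\limsup_N\frac{\mathbb E|\Phi(\pi^t)-\ln Z|}N=0 .$$

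This includes the zero-field SK model throughout its spin-glass phase, and its bipartite and deep versions. No generic perturbation is added to the Hamiltonian.

**Theorem 4 (an extensive bias).** *There is an RBM with $\{0,1\}$ units and with $\Delta$ of rank two, satisfying (H1), for which $\nu=\mu$ gives $F-\phi=\Sigma>0$. The value of $\Sigma$ is given by (17).*

## 4. The TAP Iteration as a Reverse Martingale

We write $X\simeq Y$ when $X-Y\to0$ in probability.

### 4.1 Depth

For vectors $d_0,d_1,\dots$, define the *word* $T_k=T(d_k,\dots,d_0)$ of degree $k$ by
$$T_{-1}=0,\qquad T_0=d_0,\qquad T_{k+1}=d_{k+1}\big(JT_k-(Sd_k)T_{k-1}\big).\tag{7}$$
These matrices are the Wick products of operator-valued free probability [21]. They play the role of non-backtracking paths. Left multiplication by a diagonal matrix preserves the degree, and $JT_k$ is a sum of words of degrees $k+1$ and $k-1$.

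**Lemma 1** (Appendix A). *For each $k\ge1$, uniformly over $d_j\in[-1,1]^N$, we have $N^{-1}\sum_i\|T_ke_i\|_\infty\to0$.*

A *field* is a sequence of measurable maps $u:[-1,1]^N\to\mathbb R^N$ with $\sup_x|u(x)|=O(1)$. It is *bounded* if its coordinates are uniformly bounded. Let $x^{(i)}$ be $x$ with $x_i$ replaced by a fresh draw $x_i'$ from $\nu(\cdot|x_{-i})$, and put $\nabla_iu=u(x^{(i)})-u(x)$. We say that $u$ has *derivative* $M$ if
$$\frac1N\sum_i\mathbb E\big\|\nabla_iu-(x_i'-x_i)M(x)e_i\big\|^2\to0 .$$

A field has *depth* $t$ if it has a derivative that is a finite sum of words of degree at least $t$, with bounded coefficients that may depend on $x$. It is *slow* if it has derivative zero. Fields that do not depend on $x$ are slow, and slow fields have every depth.

We need four rules.

1. *If $u$ has derivative $M$, then $Ju$ has derivative $JM$.* This holds because $\|J\|=O(1)$.

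2. *The chain rule holds for coordinatewise functions of finitely many fields of depth one, if the functions and their first two derivatives are uniformly bounded.* The squared Taylor remainder is at most $C\|Me_i\|_4^4\le C\|Me_i\|_\infty$, and Lemma 1 applies.

3. *If $g$ is bounded and $u$ is bounded of depth zero, then the field with all coordinates equal to $R=\langle g(x),u\rangle$ is slow. In particular, $Su$ is slow.* Indeed, $\nabla_iR=\langle g(x),\nabla_iu\rangle+O(1/N)$, so that
$$\sum_i\mathbb E(\nabla_iR)^2\le CN^{-2}\,\mathbb E\|M^Tg(x)\|^2+o(1)\to0 .$$

4. *If $b$ is bounded and slow, then $bx$ has derivative $b$.* This follows from $\nabla_i(bx)=(x_i'-x_i)\,be_i+x^{(i)}\nabla_ib$.

Apply these rules inductively to (1), and compare with (7). Each $V^t$ is slow, and
$$a^t\text{ has derivative }T(c^t,\dots,c^1,1),\qquad B^t\text{ has derivative }T(1,c^{t-1},\dots,c^1,1).\tag{8}$$
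The Onsager term is exactly what makes each step increase the depth by one.

### 4.2 The Martingale Property

**Proposition 2.** *For every $t\ge0$, every continuous $g$ and every field $u$ of depth $t$,*
$$\langle g(x)-\pi^t(g),u\rangle\simeq0.\tag{9}$$

*Proof.* The case $t=0$ is trivial.

For $t=1$, smooth truncation lets us assume that $u$ is bounded. Let $R$ be the left side of (9). By rules 2 and 3, the field $v=Ru$ has depth one. By (H2) and the exchangeability of $(x,x^{(i)})$,
$$\mathbb ER^2=\frac1{2N}\sum_i\mathbb E\big[(g(x_i')-g(x_i))(\nabla_iv)_i\big]+o(1).$$
This tends to zero by Lemma 1.

Now assume (9) up to time $t\ge1$. Let $w$ be a finite list of fields of depth $t+1$, and let $\varphi$ be smooth and compactly supported. Put
$$f=\varphi(B^t,w),\qquad f'=\partial_1\varphi(B^t,w),\qquad b=Sf' .$$
Then $b$ is slow. The derivative of $f$ is $T(f',c^{t-1},\dots,c^1,1)$ plus words of degree at least $t+1$. After multiplication by $J$, the only term of degree less than $t$ is $b\,T(c^{t-1},\dots,c^1,1)$. By (8), the field $Jf-ba^{t-1}$ therefore has depth $t$.

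We apply (9) at times $t-1$ and $t$ to this field, then to $ba^t$, and then to $b$ with $g(y)=y^2$. This gives
$$\begin{aligned}\langle a^{t-1}-a^t,Jf\rangle&\simeq\langle b,\,(a^{t-1})^2-a^{t-1}a^t\rangle\\&\simeq\langle b,\,(a^{t-1})^2-(a^t)^2\rangle\\&\simeq\langle b,\,c^t-c^{t-1}\rangle=\langle\delta^t,f'\rangle,\end{aligned}$$
where $\delta^t=V^{t+1}-V^t$.

By (1),
$$B^t-B^{t+1}=J(a^{t-1}-a^t)-V^ta^{t-2}+V^{t+1}a^{t-1}.$$
When we test against $f$, (9) lets us replace $a^{t-2}$ and $a^{t-1}$ by $a^t$ in the last two terms. We obtain the Stein relation
$$\langle B^t-B^{t+1}-\delta^ta^t,\,f\rangle\simeq\langle\delta^t,f'\rangle.\tag{10}$$

Let $u$ have depth $t+1$, and consider the empirical law of $(P_i,u_i,x_i,B_i^t,B_i^{t+1})$ over one layer. These random laws are tight. Take a limit in distribution, jointly with $V^t$ and $\delta=\delta^t$. We may include in $w$ the fields $u$ and $B^{t+1}$, the indicator of the layer, and finitely many moments of $P_i$.

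Use countably many test functions in (10). Almost surely, the conditional law $\kappa$ of $B^t$ given $(P,u,B^{t+1})$ then solves, in the sense of distributions,
$$\delta\kappa'(h)=-\big(h-B^{t+1}-\delta\,\partial_h\ln z(h)\big)\kappa(h),\qquad z(h)=\int e^{hy+V^ty^2/2}P(dy).$$
If $\delta=0$, then $B^t=B^{t+1}$. Otherwise,
$$\kappa(dh)\propto z(h)\,e^{-(h-B^{t+1})^2/2\delta}\,dh .$$
Since $|\ln z(h)|\le|h|+C$, integrability forces $\delta>0$.

By (9) at time $t$, the law of $x$ given $(P,u,B^t,B^{t+1})$ is $\pi^t$. Completing the square, the law of $(x,B^t)$ given $(P,u,B^{t+1})$ is proportional to
$$e^{B^{t+1}x+V^{t+1}x^2/2}P(dx)\cdot e^{-(h-B^{t+1}-\delta x)^2/2\delta}\,dh.\tag{11}$$
In both cases, the law of $x$ given $(P,u,B^{t+1})$ is $\pi^{t+1}$.

The bound $|u|=O(1)$ gives uniform integrability. Every subsequential limit of the left side of (9) at time $t+1$ is therefore zero. ∎

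*Proof of Theorem 1.* For $s\ge t$ and $s\ge1$, (9) gives
$$\langle\theta^t,\theta^s\rangle\simeq\langle\theta^0,\theta^s\rangle\simeq|\theta^s|^2,$$
which is (3). The limits of $\mathbb E|\theta^t|^2$ are thus nonincreasing in $t$, which proves the last claim.

Summing (3) gives $\sum_{t<T}|\theta^{t+1}-\theta^t|^2\le2+o(1)$. By (1), for $t\ge2$,
$$\mathrm{res}(\pi^t)\le C\big(|\theta^t-\theta^{t-1}|+|\theta^{t-1}-\theta^{t-2}|\big),$$
with $C$ independent of $t$. The bound on the residual follows. ∎

We have used only $\|J\|=O(1)$, the conclusion of Lemma 1, and (H2). Suppose that $(J,P,\nu)$ is random and these three properties hold in probability. Passing to almost surely convergent subsequences shows that (9) and (10) still hold. All results of this section therefore extend to that setting.

### 4.3 The Solutions Reached from Data

Let $u$ be a field that does not depend on $x$. Let $\Lambda_\ell$ be a subsequential limit in distribution of the empirical law of $(P_i,u_i,x_i,B_i^1,B_i^2,\dots)$ over layer $\ell$, taken jointly over the layers and with all $V^t$. Put
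$$\mathcal F_t=\sigma(P,u,B^s:s\ge t),\qquad \mathcal F_\infty=\bigcap_t\mathcal F_t .$$
By (9) and (11), almost surely $V^t$ is nondecreasing, and under each $\Lambda_\ell$,
$$x\,|\,\mathcal F_t\sim\pi^t,\qquad B^t-B^s\,|\,(x,\mathcal F_s)\sim\mathcal N\big((V^s-V^t)x,\ V^s-V^t\big)\tag{12}$$
for $1\le t\le s$. Hence $V^t$, $B^t$ and $\pi^t$ have limits as $t\to\infty$. By reverse martingale convergence, (12) extends to infinite times.

These relations describe a Gaussian channel, whose standard properties we recall [20, 22]. Observe a bounded variable $y$ through $\lambda y+\sqrt\lambda z$, with $z$ standard normal. Let $c$ and $\kappa_3$ be the posterior variance and third cumulant. Then
$$\partial_\lambda I=\tfrac12\mathbb Ec,\qquad \partial_\lambda\mathbb Ec=-\mathbb Ec^2,\qquad \partial_\lambda\mathbb Ec^2=\mathbb E(\kappa_3^2-2c^3).\tag{13}$$
For vectors, the middle identity reads $\partial_\lambda\mathbb E\,\mathrm{tr}\,\mathrm{Cov}=-\mathbb E\|\mathrm{Cov}\|_F^2$.

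Suppose that each layer carries a random one-site measure $\bar\pi$, with mean variance $\bar c_\ell$. Let $\gamma_\ell(\lambda)$ be the mean decrease in variance when $y\sim\bar\pi$ is observed at strength $\lambda$. This function is continuous and nondecreasing, with $\gamma_\ell(0)=0$ and $\gamma_\ell\le\bar c_\ell$. We call the laws of $\bar\pi$ *extremal* if zero is the only solution in $[0,\infty)^L$ of
$$\eta=\mathsf S\gamma(\eta),\qquad\text{where }\gamma(\eta)=(\gamma_\ell(\eta_\ell))_\ell.\tag{14}$$

**Lemma 3.** *Let $\bar B$ be $\mathcal F_\infty$-measurable, let $\bar V\in[0,\infty)^L$, and put $\bar\pi=P^{\bar B,\bar V}$. Suppose that under each $\Lambda_\ell$,*
$$x\,|\,\bar\pi\sim\bar\pi,\qquad B^1-\bar B\,|\,(x,\bar\pi)\sim\mathcal N(\bar Vx,\bar V).$$
*Then, for $1\le t\le\infty$, the vector $\eta^t=\bar V-V^t$ is nonnegative and*
$$B^t-\bar B\,|\,(x,\bar\pi)\sim\mathcal N(\eta^tx,\eta^t).$$
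*The measure $\pi^t$ is the posterior of $\bar\pi$ given this observation. If also $\bar V=\mathsf S\bar c$, then $\eta^{t+1}=\mathsf S\gamma(\eta^t)$, and $\eta^\infty$ is the largest solution of (14).*

*Proof.* By (12), $B^1-B^t$ equals $V^tx$ plus independent Gaussian noise of variance $V^t$. Dividing conditional characteristic functions shows that $B^t-\bar B$ has characteristic function $\exp(\mathrm i\omega\eta^tx-\eta^t\omega^2/2)$. This forces $\eta^t\ge0$.

The identity $\pi^t\propto e^{(B^t-\bar B)y-\eta^ty^2/2}\,\bar\pi$ is Bayes' rule. It gives $V^{t+1}=\mathsf S(\bar c-\gamma(\eta^t))$, and hence the recursion. Any solution of (14) is at most $\mathsf S\bar c=\eta^1$, so by monotonicity it is at most every $\eta^t$. ∎

Taking $\bar B=B^\infty$ and $\bar V=V^\infty$ shows that *the laws of $\pi^\infty$ are almost surely extremal.*

We also need to know that the limit is insensitive to single coordinates of the data. Put $\mathcal E(u)=(2N)^{-1}\sum_i\mathbb E\|\nabla_iu\|^2$.

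**Lemma 4** (Appendix B). *Along the subsequence above, $\lim_{t\to\infty}\limsup_N\mathcal E(\theta^t)=0$.*

## 5. The Bias of the TAP Free Energy

For a law $\rho$, let
$$\mathcal G(\rho)=\rho\big(\tfrac12x^TJx\big)-\mathrm{KL}(\rho\|P)=\ln Z-\mathrm{KL}(\rho\|\mu).$$
If $\rho_Y$ is the conditional law of $x\sim\rho$ given a variable $Y$, then
$$\mathcal G(\rho)=\mathbb E\,\mathcal G(\rho_Y)+I(x;Y).\tag{15}$$

Two lemmas compare $\mathcal G$ with $\Phi$. The first says that a weakly correlated law cannot exceed its TAP value. The second says that an extremal solution supports a law which attains that value, and from whose samples the iteration recovers the solution.

**Lemma 5** (Appendix C). *Let $\rho$ be a possibly random law on $[-1,1]^N$, let $\bar\pi$ be the product of its marginals, and let $\Gamma$ be the covariance matrix of $(x,x^2)$ under $\rho$. If*
$$(1+\|\Delta\|_F^2)\,\mathbb E\|\Gamma\|_F^2=o(N^2),$$
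*then $\mathbb E\,\mathcal G(\rho)\le\mathbb E\Phi(\bar\pi)+o(N)$.*

**Lemma 6** (Appendix D). *Let $\pi=\bigotimes_iP_i^{B_i,V_i}$ be a sequence with $V$ constant on layers and $\mathrm{res}(\pi)\to0$. Suppose that the empirical laws of the $\pi_i$ over the layers converge to extremal laws. Then there are laws $\rho$ with*
$$\mathcal G(\rho)\ge\Phi(\pi)-o(N),\qquad \lim_{s\to\infty}\limsup_N\rho\big(|\theta^s-\theta(\pi)|^2\big)=0,$$
*where $\theta(\pi)$ denotes the first two moments of $\pi$.*

*Proof of Theorem 2.* Pass to a subsequence along which $F$, $D$, the laws $\Lambda_\ell$ and the limits of all $R_t^N(\epsilon)$ exist. Since $Ja^t=B^{t+1}+V^{t+1}a^{t-1}$, the quantity $\Phi(\pi^t)/N$ is a function of the empirical laws and the $V^s$. It is bounded, and it is Lipschitz in $(B^t,V^t)$, uniformly in $t$. By Theorem 1, $\phi$ exists.

Write $\pi^*,\theta^*$ for the iterates at a time $t_N\to\infty$. We let $t_N$ grow so slowly that the following hold.

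- Both $\mathbb E|\theta^*-\theta^t|^2$ and $N^{-1}\mathbb E|\Phi(\pi^*)-\Phi(\pi^t)|$ vanish as $N\to\infty$ and then $t\to\infty$.
- We have $\mathrm{res}(\pi^*)\simeq0$ and $\mathcal E(\theta^*)\to0$.
- The empirical laws of the $\pi_i^*$ converge in distribution to the laws of $\pi^\infty$.

*Lower bound on $F$.* By Skorokhod's theorem, we can couple the different $N$ so that the residual and the empirical laws converge almost surely. Lemma 6 then applies along almost every path. Since $\mathcal G(\rho)\le\ln Z$, this proves (5).

Fix $\epsilon>0$. By Fatou's lemma, for large $s$ and then large $N$, the following holds with probability at least $1-\epsilon$ over $x$. There is a law $\rho_x$ with
$$\mathcal G(\rho_x)>\Phi(\pi^*(x))-\epsilon N,\qquad \rho_x\big(|\theta^s-\theta^*(x)|^2\big)<\epsilon .$$
These conditions are open in $(\Phi(\pi^*),\theta^*)$. Countably many laws therefore suffice, and $\rho_x$ can be chosen measurably. For the remaining $x$, put $\rho_x=\mu$.

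Draw $x'\sim\rho_x$. By (15),
$$\ln Z\ge\mathbb E\,\mathcal G(\rho_x)+I(x;x')\ge\mathbb E\Phi(\pi^*)-C\epsilon N+I(x;x').$$
For all large $t$, the vector $\theta^s(x')$ reproduces $\theta^t(x)$ with mean square error at most $C\epsilon$. Hence $I(x;x')\ge NR_t^N(\sqrt{C\epsilon})$. Letting $\epsilon\to0$ gives $F\ge\phi+\Sigma$.

*Upper bound on $F$.* We may assume $D<\infty$. We reveal the solution through $Y=\theta^*+\tau z$, with $z$ a standard Gaussian vector.

Let $\hat\theta$ be nearly optimal for $R_t^N(\epsilon)$, with $t$ large. For large $N$,
$$I(x;Y)\le I(x;\hat\theta)+I(x;Y\,|\,\hat\theta)\le N\big(\Sigma+\epsilon+2\epsilon^2/\tau^2\big).$$
We can therefore let $\tau\to0$ so slowly that $I(x;Y)\le N\Sigma+o(N)$ and $\mathcal E(\theta^*)/\tau^2\to0$.

Choose $\bar\lambda\to0$ with $N\bar\lambda\gg1+\|\Delta\|_F^2$. We also reveal $Y'=\lambda\theta^0+\sqrt\lambda z'$, and we put $\rho=\nu(\cdot\,|\,Y,Y')$. By the vector form of (13), some $\lambda\le\bar\lambda$ gives $\mathbb E\|\Gamma\|_F^2\le2N/\bar\lambda$. The additional information is at most $\lambda N$. By (15) and Lemma 5,
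$$\ln Z-\mathrm{KL}(\nu\|\mu)\le\mathbb E\Phi(\bar\pi)+N\Sigma+o(N).$$

It remains to compare $\bar\pi$ with $\pi^*$. Convexity of relative entropy gives
$$\frac1N\sum_iI(x_i;Y,Y'\,|\,x_{-i})\le\mathcal E(\theta^*)/\tau^2+C\lambda\to0 .$$
By Pinsker's inequality, $\rho$ satisfies (H2) in probability.

Apply (9) to the data law $\rho$ and to the field $\rho(\theta^0-\theta^s)$, which does not depend on $x$. This gives $\mathbb E|\rho(\theta^0)-\rho(\theta^s)|^2\to0$ for each $s$. Moreover, $\mathbb E|\rho(\theta^*)-\theta^*|^2\le2\tau^2$. Letting $s\to\infty$, we see that the moments $\rho(\theta^0)$ of $\bar\pi$ agree with $\theta^*$ up to $o(1)$ in mean square.

Finally, $\mathrm{KL}(\bar\pi_i\|P_i)\ge\bar\pi_i(\ln d\pi_i^*/dP_i)$, and the right side involves only two moments of $\bar\pi_i$. Hence
$$\Phi(\bar\pi)\le\Phi(\pi^*)+CN|\rho(\theta^0)-\theta^*|,$$
and $F-D\le\phi+\Sigma$. ∎

The exceptional events for $G$ have summable probabilities, so they are almost surely avoided under any coupling of the different $N$. Lemma 5 and the proof of (5) thus remain valid when $\mathbb E$ also averages over $G$.

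## 6. Binary Units

### 6.1 Comparing Two States

Suppose that all hypotheses of Lemma 3 hold, and that $\bar\pi$ arises from product measures with means $m$ that do not depend on $x$. Suppose also that $\mathbb E\langle x-m,Jm\rangle\to0$ and $\mathbb E\sum_\ell\alpha_\ell\Lambda_\ell((x-m)\bar B)=0$. We claim that, with $\eta=\eta^\infty$,
$$\lim_t\lim_N\frac{\mathbb E[\Phi(\pi^t)-\Phi(\bar\pi)]}N=\mathbb E\sum_\ell\alpha_\ell\Big[\frac12\int_0^{\eta_\ell}\gamma_\ell-\frac14\eta_\ell\gamma_\ell(\eta_\ell)\Big].\tag{16}$$

We compute the three terms of (2), omitting the average over layers and the superscript $\infty$.

- *Energy.* By (9), $\mathbb E\langle a^t-m,Jm\rangle\to0$. What remains is $\frac12\langle a^t-m,Ja^t\rangle$, whose limit is
$$\tfrac12\Lambda\big((a-m)(B+Va)\big)=\tfrac12\eta\bar c+\tfrac12V\gamma(\eta).$$

- *Onsager term.* We have $\bar c=\Lambda(c)+\gamma(\eta)$, $\bar V=V+\eta$ and $\eta=\mathsf S\gamma(\eta)$. By the symmetry of $\sigma$, the change is $-\frac12V\gamma(\eta)-\frac14\eta\gamma(\eta)$.

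- *Entropy.* The measures $\pi^\infty$ and $\bar\pi$ give $\ln d\bar\pi/dP$ the same mean. By (13), the change is
$$-\Lambda\big(\mathrm{KL}(\pi^\infty\|\bar\pi)\big)=-\tfrac12\int_0^\eta(\bar c-\gamma).$$

The sum of the three terms is (16).

### 6.2 Symmetric Units

*Proof of Theorem 3.* First let $k=k_N\to\infty$ with $k=o(N)$, and write $m=m^{(k)}$. Condition on $(G,\Omega,x_\Omega)$. The data law $\mu(\cdot|x_\Omega)$ satisfies (H2), and $u=m$ no longer depends on $x$.

Put $\bar V=S(1-m^2)$ and $\mathcal V=(\bar V,V^1,V^2,\dots)$. Pass to a subsequential limit, and replace $\Lambda_\ell$ by $\mathbb E[\Lambda_\ell|\mathcal V]$. This preserves (12), $V^{t+1}=\mathsf S\Lambda(c^t)$ and $\bar V=\mathsf S\Lambda(1-m^2)$, since all three are linear in $\Lambda$ given $\mathcal V$.

**Lemma 7** (Appendix E). *Under each of these laws, $\bar B=\operatorname{artanh}m$ is finite, and $(x,\bar B)$ has law $e^{xb}r(db)$ for a symmetric unimodal finite measure $r$. Given $(x,\bar B)$, we have $B^1-\bar B\sim\mathcal N(\bar Vx,\bar V)$.*

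Lemma 3 therefore applies. Since $m$ is the conditional mean of $x$, (16) applies as well.

Let $n_\lambda$ be the density of $\mathcal N(0,\lambda)$. The variable $\bar B+\lambda x+\sqrt\lambda z$ has density $2e^{-\lambda/2}\cosh(y)\,(r*n_\lambda)(y)$. By (13),
$$\gamma'(\lambda)=2e^{-\lambda/2}\,\mathbb E_z\big[(\operatorname{sech}^3*\,r)(\sqrt\lambda z)\big].$$
A convolution of symmetric unimodal measures is symmetric unimodal [23]. Thus $\gamma'$ is strictly decreasing, and each bracket in (16) is positive unless $\eta_\ell=0$.

On the other hand, (6), (15) and Lemma 5 give $\mathbb E\ln Z\le\mathbb E\Phi(\bar\pi)+o(N)$. Together with (5), this makes the left side of (16) nonpositive. Hence $\eta=0$ almost surely, and along the subsequence,
$$\lim_t\lim_N\mathbb E|a^t-m|^2=0 .$$
For these units, $\Phi/N$ is uniformly continuous in the means. The same two bounds therefore give $\mathbb E|\Phi(\bar\pi)-\ln Z|=o(N)$.

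It remains to remove the subsequence. For any $k=o(N)$, (9) gives
$$\mathbb E|a^t-m^{(k)}|^2=\mathbb E|a^t|^2-\mathbb E|m^{(k)}|^2+o(1),$$
which is asymptotically nonincreasing in $t$. If the first claim of the theorem failed, there would be $t_j,k_j\to\infty$ and $N_j\ge k_j^2$ at which this quantity stays above a fixed $\epsilon$ for all $t\le t_j$. That contradicts the previous paragraph. The same argument with $k=\lfloor\sqrt N\rfloor$, together with the continuity of $\Phi/N$, gives the second claim. ∎

### 6.3 Sparse Units

*Proof of Theorem 4.* Take two layers of $N/2$ units, with $\sigma_{12}=2s$ and $\sigma_{11}=\sigma_{22}=0$. Let every $\bar\pi_i$ be Bernoulli with mean $p=1/10$ and variance $\bar c=p(1-p)$. Put
$$m=p\mathbf 1,\qquad \Delta=-\tfrac12(1-2p)^2S,\qquad \bar V=s\bar c,\qquad \bar B=Jm-\bar Vm .$$
Choose the Bernoulli priors so that $P_i^{\bar B_i,\bar V}=\bar\pi_i$. Then $\bar\pi$ solves the TAP equations exactly.

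With $\xi=x-m$, we have $\xi_i^2=\bar c+(1-2p)\xi_i$. Direct substitution gives
$$Ze^{-\Phi(\bar\pi)}=\int\mathcal L\,d\bar\pi,\qquad \mathcal L=\exp\big(\tfrac12\xi^TG\xi-\tfrac14(\xi^2)^TS\xi^2\big).$$
Moreover, $\mu\propto\mathcal L\bar\pi$ and $\mathbb E_G\mathcal L=1$.

By (13), $\gamma''(0)=\bar c^2(1-6\bar c)>0$. This is the criterion for a first-order transition in [24]. It implies that $s_*=\inf_{\lambda>0}\lambda/\gamma(\lambda)$ is attained. Let $\eta>0$ be the largest minimizer.

For $s<s_*$, the laws of $\bar\pi$ are extremal, so Lemma 6 gives $\int\mathcal L\,d\bar\pi\ge e^{-o(N)}$. The quantity $N^{-1}\ln\int\mathcal L\,d\bar\pi$ is Lipschitz in $\sqrt s$, so this bound persists at $s=s_*$. We now fix $s=s_*$. Markov's inequality gives the matching upper bound, and so $\ln Z=\Phi(\bar\pi)+o(N)$.

Weighting the joint law of $G$ and $x\sim\bar\pi$ by $\mathcal L$ shifts the mean of $G_{ij}$ to $S_{ij}\xi_i\xi_j$. Under this planted law, consider the empirical law of $(\xi_i,(G\xi)_i)$ in either layer. Except with exponentially small probability, it is close to the law of $(\xi,\bar V\xi+\sqrt{\bar V}z)$.

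Since $\int\mathcal L\,d\bar\pi\ge e^{-o(N)}$, Markov's inequality transfers this statement to $\mu$, for almost every $G$. In particular, $|\Delta\xi|$, $\langle\xi,Jm\rangle=p\langle J\xi,\mathbf 1\rangle$ and $\langle\xi,\bar B\rangle$ all tend to zero.

Lemma 3 and (16) now apply. Since $s_*\gamma(\lambda)\le\lambda$, the largest solution of (14) is $(\eta,\eta)$. By Theorem 2,
$$\Sigma=F-\phi=\frac12\int_0^\eta\Big(\frac\lambda{s_*}-\gamma(\lambda)\Big)d\lambda.\tag{17}$$
The integrand is nonnegative, and it is positive for small $\lambda>0$. ∎

## 7. Discussion

Under (H1) and (H2), the quantities computed by a TAP machine have an exact meaning at every temperature. The iterates are conditional laws of the data point, and they converge. For equilibrium data, the error of the averaged free energy is the complexity of the solutions reached. The authors of [1] monitored the number of solutions as a sign of over-training. Theorem 2 shows that its exponential growth rate, measured by $\Sigma$, is also the amount by which their score is inflated.

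The results have three limitations. First, $N$ tends to infinity before $t$, so we make no claim about indefinitely long runs at fixed size. Second, we have not closed the gap in (4) when $D>0$. Third, (H1) excludes training that reshapes a positive fraction of the spectrum, and (H2) excludes early training, before the conditionals are fitted. Going beyond (H1) presumably requires an adaptive Onsager term.

## Appendix A. Entries of Words

First take $J=G$ and fix the coefficients. We show that $\max_{i,j}\mathbb E(T_k)_{ij}^2\to0$ for $k\ge1$, uniformly in the coefficients.

All moments of $\|G\|$ are bounded, so the Gaussian Poincaré inequality gives each entry variance $O(1/N)$. Off-diagonal entries have mean zero, as one sees by flipping the sign of one row and the corresponding column of $G$.

For the diagonal, note that (7) gives, by induction, the derivative of $T_k$ in a direction $E$:
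$$\sum_{r=1}^kT'_r\,E\,T''_r,\qquad T'_r=T(d_k,\dots,d_r),\quad T''_r=T(d_{r-1},\dots,d_0).$$
Gaussian integration by parts yields
$$\mathbb E(GT_k)_{ii}=\sum_{j\ne i}S_{ij}\sum_r\mathbb E\big[(T'_r)_{jj}(T''_r)_{ii}+(T'_r)_{ji}(T''_r)_{ji}\big].$$
For $k=1$, this cancels the subtracted term in (7), up to $O(1/N)$. For $k\ge2$, every product contains an entry of a word of degree between $1$ and $k-1$, and so does the subtracted term. Since $T_1$ has zero diagonal, the claim follows by induction.

Choose $K$ so that $\|G\|\le K$ except with exponentially small probability. Replace $G$ by its Frobenius projection onto this norm ball. Each entry of $T_k$ is then a $C/\sqrt N$-Lipschitz function of standard Gaussian variables. By Gaussian concentration, the largest entry tends to zero in probability.

The quantity $N^{-1}\sum_i\|T_ke_i\|_\infty$ is $C/N$-Lipschitz. It therefore exceeds $\epsilon$ with probability at most $e^{-c\epsilon^2N^2}$ for large $N$. A union bound over an $\ell_\infty$-net of size $e^{O(N)}$ makes this uniform in the coefficients. Replacing $G$ by $J$ changes $T_k$ by $o(\sqrt N)$ in Frobenius norm, which proves Lemma 1.

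Finally, Bernstein's inequality and a union bound over sign vectors give
$$\sup_{u,c\in[-1,1]^N}\sum_{ij}u_i(G_{ij}^2-S_{ij})c_j=o(N).$$
We also have $\sum_{ij}|J_{ij}^2-G_{ij}^2|=o(N)$ and $\sum_jJ_{ij}^2\le\|J\|^2$. Using $J_{ij}^2$ in place of $S_{ij}$ thus changes $\Phi/N$ and each fixed iterate by $o(1)$, uniformly in $x$.

## Appendix B. Sensitivity of the Iterates

Expand $T_k^TT_k$ in words, using (7). Degree zero is reached only from the leading monomial $d_0Jd_1\cdots Jd_k$ of $T_k^T$, by lowering the degree at every step. Words of positive degree have trace $o(N)$ by Lemma 1. Hence
$$N^{-1}\|T_k\|_F^2=\big\langle\mathbf 1,\ d_k^2\,S\big(d_{k-1}^2\cdots S(d_0^2)\big)\big\rangle+o(1).$$

By (8), $\mathcal E(a^t)$ is, up to $o(1)$, the mean of this expression with $k=t$, $d_j=c^j$ for $j\ge1$, and $d_{0,i}^2=\frac12\mathbb E[(x_i'-x_i)^2|x]$. By (H2) and (12), the layer averages of $d_0^2$ converge to $\Lambda_\ell(c^1)$. Thus $\lim_N\mathcal E(a^t)=\mathbb E\sum_\ell\alpha_\ell r_\ell^t$, where
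$$r^0=\Lambda(c^1),\qquad r^t=\Lambda\big((c^t)^2\big)\,\mathsf Sr^{t-1}.$$

Put $p^t=\Lambda(c^{t+1}-c^t)\ge0$. Then $p^0=r^0$ and $\delta^t=\mathsf Sp^{t-1}$.

By (12), $\pi^t$ is the posterior of $\pi^{t+1}$ at strength $\delta^t$. Since $|\kappa_3|\le2c$, (13) gives $\partial_\lambda\mathbb Ec^2\le4\mathbb Ec^2$. Integrating the middle identity of (13), we get
$$\delta^t\,\Lambda\big((c^t)^2\big)\le e^{4\delta^t}p^t .$$
By induction,
$$r^t\le\exp\Big(4\sum_{s\le t}\max_\ell\delta_\ell^s\Big)\,p^t\le Cp^t .$$
Since $\sum_tp_\ell^t\le1$, this tends to zero.

The derivative of $\pi^t(y^2)$ differs from that of $a^t$ only in its leading coefficient, $\mathrm{Cov}_{\pi^t}(y,y^2)$. That coefficient is at most $2c^t$ in absolute value. This proves Lemma 4.

## Appendix C. The Weight of a Weakly Correlated Law

Fix $k\ge2$ and put $n=k^2$. Let $\xi=x-\rho(x)$, and let $\zeta$ be $\xi$ rounded to $k^{-1}\mathbb Z$. Each coordinate of $\zeta$ takes values in a fixed alphabet of size $4k+1$.

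Let $U$ be the law on $n$-tuples from this alphabet that picks a uniform type and then a uniform tuple of that type. Every law $p$ on the alphabet satisfies $p^{\otimes n}\le(n+1)^{4k+1}U$.

For $n$ vectors $\zeta^1,\dots,\zeta^n$, put
$$Q=\sum_b\zeta^b(\zeta^b)^T,\qquad H=\sum_{i<j}\big(G_{ij}Q_{ij}-\tfrac12S_{ij}Q_{ij}^2\big).$$
Then $\mathbb E_G\int e^H\,dU^{\otimes N}=1$. Almost surely, the integral is at most $e^N$ for large $N$. This event does not involve $\rho$.

Apply the Gibbs variational inequality to $n$ independent copies of $\zeta$. By data processing,
$$\rho^{\otimes n}(H)\le N+n\,\mathrm{KL}(\rho\|\bar\pi)+N(4k+1)\ln(n+1).$$
Expanding the left side and dividing by $n$ gives
$$\tfrac12\rho(\zeta^TG\zeta)-\mathrm{KL}(\rho\|\bar\pi)\le\tfrac14\rho\big((\zeta^2)^TS\zeta^2\big)+\frac{Cn}N\|\rho(\zeta\zeta^T)\|_F^2+\frac{CN\ln k}k .$$

We bound the remaining errors as follows.

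- The inequality $\zeta\zeta^T\preceq2\xi\xi^T+2(\zeta-\xi)(\zeta-\xi)^T$ gives $\|\rho(\zeta\zeta^T)\|_F\le2\|\Gamma\|_F+2N/k^2$.
- Replacing $\zeta$ by $\xi$ in the other terms costs $CN/k$.
- Since $\|S\|_F=O(1)$, we have $\rho((\xi^2)^TS\xi^2)\le\rho(\xi^2)^TS\rho(\xi^2)+C\|\Gamma\|_F$.
- We have $\rho(\xi^T\Delta\xi)\le\|\Delta\|_F\|\Gamma\|_F$.

Using $\mathrm{KL}(\rho\|P)=\mathrm{KL}(\rho\|\bar\pi)+\sum_i\mathrm{KL}(\bar\pi_i\|P_i)$, we obtain
$$\mathcal G(\rho)\le\Phi(\bar\pi)+C\Big(\frac{N\ln k}k+\frac{k^2\|\Gamma\|_F^2}N+(1+\|\Delta\|_F)\|\Gamma\|_F\Big).$$
Take expectations, let $N\to\infty$, and then let $k\to\infty$. This proves Lemma 5.

## Appendix D. Constructing a State from a Solution

The solution $\pi$ may depend on $G$, so we cannot plant it directly. Instead we build the state for a planted matrix, and then show that $G$ is close to such a matrix for all $\pi$ at once.

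### D.1 Rounding

Cut $[-1,1]$ into $\lceil\sqrt N\rceil$ equal cells, and move the mass of each $\pi_i$ to their midpoints. Round the masses down to multiples of $N^{-3}$, and give the remainder to the heaviest cell. Call the resulting product measure $\tilde\pi$.

The second step increases the probability of any configuration by a factor of at most $1+o(1)$. There are $\exp O(N^{3/2}\ln N)$ possibilities for $\tilde\pi$. We regard $\tilde\pi$ as the law of the centered variable $\xi$, write $\tilde c$ for its variances, and put $\bar V=S\tilde c$.

Let $K$ be a large constant depending only on $\sigma$. Let $\mathcal A(\tilde\pi,\epsilon,M)$ be the set of symmetric matrices $J'$ with zero diagonal and $\|J'\|\le K$ for which some law $\tilde\rho$ has the following four properties.

1. $\mathrm{KL}(\tilde\rho\|\tilde\pi)\le\frac14\tilde c^TS\tilde c+\epsilon N$.
2. $|\tilde\rho(\xi)|\le\epsilon$ and $\|\mathrm{Cov}_{\tilde\rho}(\xi)\|_F^2\le MN$.
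3. The one-site conditionals of $\tilde\rho$ are, on average, within total variation $\epsilon$ of the laws proportional to $e^{y(J'\xi)_i-\bar V_iy^2/2}\,\tilde\pi_i(dy)$.
4. In each layer, the empirical law of $(\tilde\pi_i,\xi_i,(J'\xi)_i)$ is, on average, within bounded-Lipschitz distance $\epsilon$ of the following law. Choose a site $i$ of the layer uniformly, draw $\xi_i\sim\tilde\pi_i$, and draw the last coordinate from $\mathcal N(\bar V_i\xi_i,\bar V_i)$.

In property 4, the label $\tilde\pi_i$ also records the mean that was subtracted.

### D.2 The Planted Model

Draw $\xi\sim\tilde\pi$ and an independent copy $G'$ of $G$, and set
$$J'_{ij}=G'_{ij}+S_{ij}\xi_i\xi_j\qquad(i\ne j).$$
We claim that for every $\epsilon$ there is an $M$ such that $J'\in\mathcal A$ with probability at least $1/2$, for large $N$.

Let $\tilde\rho$ be the posterior given $J'$ and $Y=\lambda\xi+\sqrt\lambda z$. For a small constant $\bar\lambda$, (13) provides $\lambda\le\bar\lambda$ with $\mathbb E\|\mathrm{Cov}_{\tilde\rho}\|_F^2\le N/\bar\lambda$. Explicitly, $\tilde\rho=e^H\tilde\pi/Z'$, where
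$$H(\xi)=\tfrac12\xi^TJ'\xi-\tfrac14\sum_{i\ne j}S_{ij}\xi_i^2\xi_j^2+Y^T\xi-\tfrac\lambda2\|\xi\|^2 .$$

Given the observations, the planted vector is itself a sample from $\tilde\rho$. Given $\xi$, the vector $G'\xi$ is Gaussian with off-diagonal covariances $O(1/N)$. The law of large numbers therefore gives property 4 with expected error $o(1)$, and property 3 with expected error $O(\sqrt{\bar\lambda})+o(1)$. It also gives, in probability,
$$\tilde\rho(H)\le\tfrac14\tilde c^TS\tilde c+\bar\lambda N+o(N).$$
Since $Z'$ is a likelihood ratio, $\mathbb P(Z'\le1/N)\le1/N$. Property 1 follows from $\mathrm{KL}(\tilde\rho\|\tilde\pi)=\tilde\rho(H)-\ln Z'$.

It remains to bound the mean, and this is where extremality enters. Apply Sec. 4 to the couplings $J'$, the data law $\tilde\rho$, and the priors
$$P_i'(dy)\propto e^{Y_iy-(\lambda+\bar V_i)y^2/2}\,\tilde\pi_i(dy).$$
Their support lies in $[-2,2]$, which changes only constants. Lemma 1 holds for $J'$, because $\|J'-G'\|_F=O(1)$. Assumption (H2) holds in probability, because $|S\xi^2-\bar V|\simeq0$.

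Along a subsequence on which $\lambda$ converges, the first part of Lemma 3 applies with $\bar B=0$. It shows that $\pi^\infty$ is distributed as the posterior of $\tilde\pi_i$ at total strength $\lambda+\eta$, where
$$\eta=\mathsf S\gamma(\lambda+\eta).$$
Here $\gamma$ belongs to the limiting laws of the $\pi_i$. By extremality and compactness, all solutions of this equation tend to zero with $\bar\lambda$.

Test (9) against the field $\tilde\rho(\xi)$ and use the Cauchy–Schwarz inequality. This gives
$$\limsup_N\mathbb E|\tilde\rho(\xi)|^2\le\lim_t\lim_N\mathbb E|a^t|^2=\mathbb E\sum_\ell\alpha_\ell\gamma_\ell(\lambda+\eta_\ell).$$
The right side tends to zero with $\bar\lambda$. Taking $\bar\lambda$ small and then $M$ large, Markov's inequality proves the claim.

### D.3 Transfer to the Given Couplings

The planted law is a mixture of translates of the law of $G$ by matrices of Frobenius norm $O(1)$. Whenever $\mathcal A$ has planted probability at least $1/2$, Gaussian isoperimetry gives
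$$\mathbb P\big(\mathrm{dist}_F(G,\mathcal A)>N^{1/3}\big)\le e^{-cN^{5/3}}.$$
Take a union bound over $\tilde\pi$ and over $1/\epsilon,M\in\{1,\dots,N\}$. Almost surely, for large $N$, the matrix $G$ is within $N^{1/3}$ of all these sets.

We thus obtain $J'\in\mathcal A$ with $\|J-J'\|=O(1)$ and $\|J-J'\|_F^2=o(N)$. By property 2,
$$\tilde\rho\big(|(J-J')\xi|^2\big)\le C\epsilon^2+CN^{-1}\|J-J'\|_F\sqrt{MN}=C\epsilon^2+o(1).$$
Let $\epsilon\to0$ slowly. Then $|\tilde\rho(\xi)|\to0$, and properties 1, 3 and 4 hold with $J$ in place of $J'$ and with $\epsilon=o(1)$.

Define $\rho$ by drawing the cells from $\tilde\rho$, and then drawing each $x_i$ from $\pi_i$ conditioned on its cell. This moves each coordinate by $o(1)$. The same properties therefore hold for $\rho$, $\pi$ and $\xi=x-a$. Now
$$\mathcal G(\rho)=\tfrac12a^TJa+a^TJ\rho(\xi)+\tfrac12\rho(\xi^TJ\xi)-\mathrm{KL}(\rho\|\pi)-\rho\Big(\ln\frac{d\pi}{dP}\Big).$$
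Up to $o(N)$, the terms after the first are as follows.

- The linear term vanishes, since $|\rho(\xi)|\to0$.
- The quadratic term is $\frac12c^TSc$, by property 4 and $|J\xi|=O(1)$.
- The relative entropy is at most $\frac14c^TSc$, by property 1.
- The last integral is $\sum_i\mathrm{KL}(\pi_i\|P_i)$. This uses $|B|=O(1)$, $|\rho(\xi)|\to0$, and property 4 for the layer averages of $x^2$.

Hence $\mathcal G(\rho)\ge\Phi(\pi)-o(N)$.

Finally, $\mathrm{res}(\pi)\to0$ gives $|Jx-(B+Va+J\xi)|\to0$. Property 3 then says that $\rho$ satisfies (H2) for the original machine. Property 4 supplies the hypotheses of Lemma 3, with $\bar B=B$ and $\bar V=\lim V$.

By extremality, the deterministic recursion $\eta^{s+1}=\mathsf S\gamma(\eta^s)$ tends to zero. Therefore
$$\limsup_N\rho\big(|\theta^s-\theta(\pi)|^2\big)\le C\max_\ell\eta_\ell^s\to0\qquad(s\to\infty).$$
This proves Lemma 6.

## Appendix E. The Cavity Law for Symmetric Units

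Fix a site $i$, and let $w$ be row $i$ of $G$. The event $i\in\Omega$ has vanishing probability. Let $\mu^-$ be the Gibbs measure with $w$ set to zero. Let $\mathbb P^-$ be the law under which $x\sim\mu^-$ and $w$ is an independent Gaussian row.

The true law has density
$$e^{x_i\,w\cdot x}/\mathcal Z(w),\qquad \mathcal Z(w)=\mu^-(\cosh w\cdot x)\ge1,$$
with respect to $\mathbb P^-$. This density is bounded in $L^2$, so errors that vanish in $\mathbb P^-$-probability also vanish under the true law.

On the sites $j\ne i$, put $m^-=\mu^-(x|x_\Omega)$ and $\xi=x-m^-$. Write
$$[u,u']=\sum_{j\ne i}S_{ij}u_ju'_j,\qquad v=[\mathbf 1,\mathbf 1]-[m^-,m^-].$$
By (6), $[\xi,u]\simeq0$ for every bounded $u$ that is conditionally independent of $x$ given the couplings and the pinned spins. In particular, $[\xi,\xi]\simeq[\xi,x]\simeq v$.

*Magnetization.* Given everything except $w$, the variable $\mu^-(e^{\pm w\cdot\xi-[\xi,\xi]/2}\,|\,x_\Omega)$ has mean one. Its second moment is the average of $e^{[\xi,\xi']}$ over two conditionally independent copies, which tends to one. Hence
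$$m_i=\frac{\mu^-(\sinh w\cdot x\,|\,x_\Omega)}{\mu^-(\cosh w\cdot x\,|\,x_\Omega)}\simeq\tanh(w\cdot m^-).$$
Thus $\bar B$ is the limit of $w\cdot m^-$, and $B^1-\bar B$ is the limit of $w\cdot\xi$.

*Macroscopic variables.* On the sites other than $i$, the Cauchy–Schwarz inequality gives
$$\|m-m^-\|^2\le\|\mathrm{Cov}_{\mu^-}(x|x_\Omega)\|\ \mu^-(\cosh^2w\cdot x\,|\,x_\Omega),$$
which is $o(N)$ in probability.

Now run (1) with site $i$ deleted. Under $\mathbb P^-$ these iterates are independent of $w$, so their scalar products with $w$ are tight. By induction, they differ from the true iterates by $o(1)$ in the norm $|\cdot|$. Each coordinate of $\mathcal V$ is therefore asymptotically a function of $\mathcal C$, the collection of all variables other than $w$ and $x_i$. Also, $\bar V_i\simeq v$.

*Gaussian part.* Condition on $(\mathcal C,x_i)$, and let $\varphi=\varphi(w\cdot m^-,w\cdot\xi)$ be a smooth test function. Gaussian integration by parts under the true law gives
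$$\mathbb E[(w\cdot\xi)\varphi]=\mathbb E\Big[[\xi,m^-]\,\partial_1\varphi+[\xi,\xi]\,\partial_2\varphi+x_i[\xi,x]\,\varphi-\varphi\,\frac{\int[\xi,x']\sinh(w\cdot x')\,\mu^-(dx')}{\mathcal Z(w)}\Big].$$
The first and last terms vanish in $L^1$. The limit is Stein's equation for the law $\mathcal N(\bar Vx,\bar V)$ of $B^1-\bar B$ given $(\mathcal V,x,\bar B)$.

*Unimodality.* Weight the true law by $e^{-x_i\,w\cdot x}$, which is bounded in $L^2$. Given $\mathcal C$, the weighted measure makes $x_i$ uniform and independent of $w$. It gives $w$ its Gaussian law divided by $\mathcal Z(w)$.

The function $\ln\mathcal Z$ is even and convex, so this measure on $w$ is even and log-concave. Linear images of log-concave measures are log-concave, by Prékopa's theorem [23]. The image under $w\mapsto w\cdot m^-$ is therefore symmetric and unimodal.

Symmetric unimodality is preserved by mixtures and weak limits, including mixtures weighted by nonnegative bounded continuous functions of $\mathcal V$. So, given $\mathcal V$, weighting the limit law by $e^{-xB^1}$ makes $x$ uniform and independent of a symmetric unimodal $\bar B$. By the Gaussian part,
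$$\mathbb E[e^{-xB^1}\,|\,\mathcal V,x,\bar B]=e^{-x\bar B-\bar V/2}.$$
The law of $(x,\bar B)$ given $\mathcal V$ thus has the form $e^{xb}r(db)$. This proves Lemma 7.
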